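\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\smax}{\hat{\sigma}_{\max}}
\newcommand{\ksum}{\kappa_{\Sigma}^{c}}
\newcommand{\dd}{\mathrm{d}}

\title{Optimal Concentration by Multi-step Ricci Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much Gaussian concentration the multi-step coarse Ricci curvatures $\kappa_1,\kappa_2,\ldots$ of a reversible Markov chain force on its stationary distribution. The constant $\sum_j(1-\kappa_j)$ in Paulin's inequality is replaced by the value of an extremal problem for sequences, which is never larger and is of order $\min_k k/\kappa_k$. Expansion of the chain before time $k$ therefore costs nothing. For every prescribed sequence of curvature bounds, the new constant is optimal up to a factor that tends to one as the prescribed contraction rate tends to zero. We also prove moment bounds, and a Bennett-type inequality that uses the local dimension without requiring bounded jumps. Applications include a walk with a sticky endpoint and the critical Curie--Weiss model.
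\end{abstract}

\noindent\emph{AMS subject classifications:} 60E15, 60J05, 60J10.\\
\emph{Keywords:} Ricci curvature, reversible Markov chain, concentration inequality, entropy dissipation.

\section{Introduction}
Let $P$ be a Markov kernel on a metric space $(\Omega,d)$, with stationary distribution $\pi$. Its $k$-step coarse Ricci curvature is the largest number $\kappa_k$ such that
\[W_1(P^k_x,P^k_y)\le(1-\kappa_k)\,d(x,y)\quad\text{for all }x,y\in\Omega,\]
where $W_1$ is the Wasserstein distance. For $k=1$ this is the curvature of Ollivier \cite{Oll09}. Paulin \cite{Pau} developed the theory for general $k$. He showed that the spectral gap of a reversible chain is at least $\kappa_k/k$, and that every $1$-Lipschitz function $f$ satisfies
\begin{equation}\label{eq:paulin}
\pi\big(|f-\pi(f)|\ge t\big)\le 2\exp\left(-\frac{t^2}{\ksum\,\smax^2}\right),\qquad \ksum:=\sum_{j\ge0}(1-\kappa_j),
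\end{equation}
where $\smax^2$ bounds the mean square length of a jump (\cite{Pau}, Proposition 3.5 and Theorem 3.15).

The spectral bound uses the curvature at a single time, whereas \eqref{eq:paulin} uses it at all times. Positivity of $\kappa_k$ only gives $\ksum\le Mk/\kappa_k$, with $M:=\sup_j(1-\kappa_j)$. The factor $M$ measures how far two copies of the chain separate before they start to approach each other. It can be very large, and an estimate at time $k$ says nothing about it.

We show that for reversible chains this factor is unnecessary, and we identify the right constant. Let
\[\tau:=\sup\left\{\frac{(\sum_{i\ge0}v_i)^2}{2\sum_{i\ge0}v_i^2}:\ v\ge0,\ v\ne0,\ v_{i+j}\le(1-\kappa_j)v_i\text{ for all }i,j\right\}.\]
Our main result (Theorem \ref{thm:main}) gives
\begin{equation}\label{eq:intro}
\pi\big(f-\pi(f)\ge t\big)\le\sqrt e\,\exp\left(-\frac{t^2}{(\tau+\frac12)\smax^2}\right),\qquad
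\tau+\frac12\le\min\left(\ksum,\ \min_{k:\,\kappa_k>0}\frac{k}{\kappa_k}\right).
\end{equation}
For instance, if $1-\kappa_j\le Ce^{-\lambda j}$ with $\lambda\le1\le C$, then \eqref{eq:paulin} gives a constant of order $C/\lambda$, and \eqref{eq:intro} gives one of order $\log(3C)/\lambda$. Theorem \ref{thm:opt} shows that $\tau$ is asymptotically optimal, numerical factor included, for every sequence of curvature bounds with a small contraction rate.

The method also resolves a trade-off pointed out in Remark 3.18 of \cite{Pau}. The tail bounds there either ignore the local dimension of the space or require the one-step distributions to have uniformly bounded supports. Theorem \ref{thm:dim} uses the local dimension, needs only a bound on the \emph{mean} jump length, and does not involve $M$.

The paper is organised as follows. Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:results} states the results. Section \ref{sec:appl} treats a walk with a sticky endpoint, the critical Curie--Weiss model, and a chain showing that reversibility cannot be dropped. The longer proofs are collected in Section \ref{sec:proofs}.

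We close with some comments on earlier work. Concentration under one-step contraction goes back to Marton \cite{Mar} and to Djellout, Guillin and Wu \cite{DGW}. Later versions are in \cite{Oll09,ELL,FS,JMR}, and Pedrotti \cite{Ped} allows an additive error in the contraction. Contraction over several steps was also used by Luczak \cite{Luc}. The martingale arguments in this literature lead to the sum $\sum_j(1-\kappa_j)^2$; see inequality (3) of \cite{ELL}. Arguments based on the Poisson equation, such as Chatterjee's exchangeable pairs \cite{Cha} or the transport-information inequalities of \cite{GLWY}, lead to $\sum_j(1-\kappa_j)$. We know of no earlier bound in terms of $k/\kappa_k$ and the step size alone.

Our proof compares the distance travelled by a distribution with the entropy that it loses. This idea is due to Otto and Villani \cite{OV}; see \cite{BGG} for diffusions and \cite{EM} for finite chains in continuous time. We use a discrete-time form of the comparison. The role played in \cite{OV} by the logarithmic Sobolev inequality is taken here by the observation that the successive speeds of the distribution satisfy the constraints in the definition of $\tau$.

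\section{Preliminaries}\label{sec:prelim}
Throughout, $(\Omega,d)$ is a Polish metric space with at least two points, $P$ is a Markov kernel on it, and $P_x^j:=P^j(x,\cdot)$. We write $\mu(f):=\int f\,\dd\mu$. For probability measures with finite first moments,
\[W_1(\mu,\nu)=\sup\{\mu(g)-\nu(g):\|g\|_{\Lip}\le1\}.\]
The relative entropy is $H(\mu|\nu):=\mu(\log\frac{\dd\mu}{\dd\nu})$ if $\mu\ll\nu$, and $+\infty$ otherwise.

\subsection{Ricci curvature}
It is convenient to work with the contraction coefficients
\[r_j:=1-\kappa_j=\sup_{x\ne y}\frac{W_1(P^j_x,P^j_y)}{d(x,y)}.\]
They satisfy $\|P^jg\|_{\Lip}\le r_j\|g\|_{\Lip}$ and $r_{i+j}\le r_ir_j$. The following assumption is in force except in Section \ref{sec:nonrev}, where reversibility is dropped.

\begin{assumption}\label{ass}
Each $P_x$ has a finite first moment, $r_1<\infty$, and $r_k<1$ for some $k$. The kernel $P$ is reversible with respect to its stationary distribution $\pi$.
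\end{assumption}

The first sentence implies that $r_j\to0$, and that $\pi$ exists, is unique and has a finite first moment (\cite{Pau}, Proposition 2.2 and its proof).

\begin{definition}[Profiles and concentration time]
A \emph{profile} is a sequence $\rho=(\rho_j)_{j\ge1}$ in $[0,\infty]$ with $\rho_k<1$ for some $k$. A sequence $(v_i)_{i\ge0}$ in $[0,\infty)$ is \emph{$\rho$-admissible} if $v_{i+j}\le\rho_jv_i$ for all $i\ge0$ and all $j\ge1$ with $\rho_j<\infty$. Such a sequence is summable. We set
\[\tau(\rho):=\sup\left\{\frac{(\sum_iv_i)^2}{2\sum_iv_i^2}:\ v\ne0\text{ is $\rho$-admissible}\right\}.\]
The \emph{concentration time} of the chain is $\tau:=\tau(r)$.
\end{definition}

If $r_j\le\rho_j$ for all $j$, then $\tau\le\tau(\rho)$. An infinite entry $\rho_j$ means that nothing is assumed at time $j$.

\subsection{Step size and local dimension}
Following \cite{Oll09,Pau}, we measure the size of a step by
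\[J(x):=\int d(x,y)P_x(\dd y),\qquad \hat\sigma(x)^2:=\int d(x,y)^2P_x(\dd y),\qquad \sigma_\infty:=\frac12\sup_x\mathrm{diam}\,\mathrm{supp}\,P_x.\]
The suprema of $J$ and $\hat\sigma$ are $J_{\max}\le\smax$, and $\sigma_\infty$ is called the granularity. The \emph{local variance} is
\[s^2(x):=\sup\{\Var_{P_x}(g):\|g\|_{\Lip}\le1\}.\]
In \cite{Oll09,Pau} it is written $\sigma^2(x)/n(x)$, where $n(x)$ is the local dimension. We have $s^2\le\hat\sigma^2$, and in high dimension $s^2$ can be much smaller.

\section{Results}\label{sec:results}
Section \ref{sec:tau} gives explicit estimates of $\tau$. Section \ref{sec:conc} contains the concentration inequalities, and Section \ref{sec:opt} the matching lower bound.

\subsection{Bounding the concentration time}\label{sec:tau}
\begin{proposition}[Estimates of the concentration time]\label{prop:tau}
Let $\rho$ be a profile. If $\rho_k<1$, then
\begin{equation}\label{eq:tauup}
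\tau(\rho)\le\frac k2\cdot\frac{1+\rho_k}{1-\rho_k},
\end{equation}
with equality when $\rho_j=\infty$ for all $j\ne k$. In the other direction,
\begin{equation}\label{eq:taulow}
\tau(\rho)\ge\frac14\min_{k:\,\rho_k<1}\frac{k}{1-\rho_k}.
\end{equation}
The concentration time of the chain satisfies $\tau+\frac12\le\ksum$, and $\tau+\frac k2\le k/\kappa_k$ whenever $\kappa_k>0$.
\end{proposition}
\begin{proof}
Let $v$ be admissible. For each residue class $\mathcal R$ modulo $k$,
\[\Big(\sum_{i\in\mathcal R}v_i\Big)^2=\sum_{i\in\mathcal R}v_i\Big(v_i+2\sum_{l\ge1}v_{i+kl}\Big)\le\frac{1+\rho_k}{1-\rho_k}\sum_{i\in\mathcal R}v_i^2.\]
Cauchy--Schwarz over the $k$ classes gives \eqref{eq:tauup}. Equality is attained by $v_i=\rho_k^{\lfloor i/k\rfloor}$ (with $0^0=1$) when there are no other constraints. For $\rho=r$, the right side of \eqref{eq:tauup} is $k/\kappa_k-k/2$. The same expansion with $k=1$ and $v_{i+l}\le r_lv_i$ gives $\tau\le\frac12+\sum_{l\ge1}r_l=\ksum-\frac12$.

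For \eqref{eq:taulow}, let $\theta:=\max_k(1-\rho_k)/k$, so that $\rho_j\ge(1-\theta j)_+$. The sequence $v_i:=(1-\theta i)_+$ satisfies $v_{i+j}\le v_iv_j$ and is therefore admissible. Moreover $\sum_iv_i^2\le\sum_iv_i$ and $\sum_iv_i\ge1/(2\theta)$.
\end{proof}

\begin{remark}\label{rem:prefactor}
For $\rho_j=Ce^{-\lambda j}$ with $C\ge1$ and $\lambda>0$,
\[\frac{\log C}{2\lambda}\le\tau(\rho)\le\left\lceil\frac{\log(3C)}{\lambda}\right\rceil.\]
The lower bound is obtained from the indicator of $\{i\le\lambda^{-1}\log C\}$, and the upper bound from \eqref{eq:tauup} with $\rho_k\le1/3$. Such a profile arises whenever contraction is proved in a metric $d'$ with $d\le d'\le Cd$.
\end{remark}

\subsection{Concentration bounds}\label{sec:conc}
We state upper tail bounds only, since lower tails follow on replacing $f$ by $-f$. The first theorem is our main result.

\begin{thm}[Concentration for reversible chains]\label{thm:main}
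Let $V:\Omega\to(0,\infty)$ be a Lipschitz function with $\hat\sigma^2\le V$. For every $1$-Lipschitz $f$ and $t>0$,
\begin{equation}\label{eq:main}
\pi\big(f-\pi(f)\ge t\big)\le\sqrt e\,\exp\left(-\frac{t^2}{(\tau+\frac12)\big(\pi(V)+\|V\|_{\Lip}\,t\big)}\right).
\end{equation}
If $\smax<\infty$, the choice $V\equiv\smax^2$ gives \eqref{eq:intro}, and every probability measure $\mu$ satisfies
\begin{equation}\label{eq:T1}
W_1(\mu,\pi)\le\big(\sqrt\tau+2^{-1/2}\big)\,\smax\sqrt{H(\mu|\pi)}.
\end{equation}
\end{thm}

The next result replaces the mean square jump length by the local variance.

\begin{thm}[Concentration with local dimension]\label{thm:dim}
Let $S:\Omega\to(0,\infty)$ be a Lipschitz function with $s^2\le S$, and suppose that $\min(J_{\max},\sigma_\infty)\le b$ for some $b\in(0,\infty)$. Choose $k$ with $\kappa_k>0$, and put
\[D(t):=\frac{k}{\kappa_k}\big(\pi(S)+\|S\|_{\Lip}\,t\big).\]
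For every $1$-Lipschitz $f$ and $t>0$,
\begin{equation}\label{eq:dim}
\pi\big(f-\pi(f)\ge t\big)\le\exp\left(-\frac{t}{16b}\log\Big(1+\frac{4bt}{D(t)}\Big)\right)\le\exp\left(-\frac{t^2}{4D(t)+8bt}\right).
\end{equation}
\end{thm}

\begin{remark}
For small $t$, the last denominator is close to $4k\pi(S)/\kappa_k$. In Theorem 3.17 of \cite{Pau}, the corresponding constant is at least $16M^2k\pi(S)/\kappa_k$. That theorem and Theorem 33 of \cite{Oll09} do not assume reversibility, but they need $\sigma_\infty<\infty$, and their Gaussian range shrinks as $\sigma_\infty$ grows. Relaxing the granularity assumption is among the questions raised in \cite{Oll10}. Theorem \ref{thm:dim} shows that for reversible chains the mean jump length can take its place. This appears to be new even for $k=1$.
\end{remark}

When $\hat\sigma$ is only known to have finite moments, we have the following bound, with norms taken in $L^p(\pi)$.

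\begin{thm}[Moment bound]\label{thm:mom}
For every real $p\ge2$ and every $1$-Lipschitz $f$,
\[\|f-\pi(f)\|_p\le\Big(\sqrt{(p-1)\tau}+\frac12\Big)\|\hat\sigma\|_p.\]
\end{thm}

The last bound of this section puts no restriction on the size of the drift.

\begin{thm}[Chains with sub-Gaussian steps]\label{thm:subg}
Suppose that $W_1(\nu,P_x)^2\le C\,H(\nu|P_x)$ for every $x$ and every probability measure $\nu$. Then $W_1(\mu,\pi)^2\le2C\tau\,H(\mu|\pi)$ for every probability measure $\mu$.
\end{thm}

\begin{remark}
The constant in the moment bound of \cite{Pau} (Theorem 3.14) is $\sqrt{(p-1)\ksum/2}$. Under the hypothesis of Theorem \ref{thm:subg}, the argument of \cite{DGW,ELL} gives $C\sum_jr_j^2$ in place of $2C\tau$. These older constants can be smaller than ours by a bounded factor, but they can also be larger by an unbounded one (Section \ref{sec:sticky}). The second inequality in Theorem 3.15 of \cite{Pau} uses the curvature of individual pairs of points, and we do not claim that our results contain it.
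\end{remark}

\subsection{Optimality}\label{sec:opt}
The following theorem shows that $\tau$ extracts all that the curvatures say about the Gaussian constant.

\begin{thm}[Optimality for every profile]\label{thm:opt}
For every $\epsilon\in(0,1)$ and $K\ge1$ there is $\delta>0$ with the following property. Let $\rho$ be any profile with $\rho_j\ge e^{-\delta j}$ for all $j$. Then there are a reversible birth and death chain on a finite subset of $\R$ and a number $t>0$ such that $1-\kappa_j\le\rho_j$ for all $j\ge1$, and the function $f(x)=x$ satisfies
\[\pi\big(f-\pi(f)\ge t\big)>K\exp\left(-\frac{t^2}{(1-\epsilon)\,\tau(\rho)\,\smax^2}\right).\]
\end{thm}

\begin{remark}
The hypothesis implies $\tau(\rho)\ge1/\delta$, so the term $\frac12$ in \eqref{eq:intro} is negligible here. A reversible chain with absolute spectral gap $\gamma^*$ has $r_j\ge(1-\gamma^*)^j$ (\cite{Pau}, Proposition 3.5). The theorem therefore applies to the profile of any reversible chain with small $\gamma^*$.

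Two special cases are worth noting. If all we know is that $\kappa_k\ge\kappa$, with $\kappa\in(0,1)$ fixed, then the best constant is $(1+o(1))\,k(1/\kappa-1/2)$ as $k\to\infty$. Also, the logarithm in Remark \ref{rem:prefactor} cannot be removed from the concentration inequality.
\end{remark}

\section{Applications}\label{sec:appl}
The first example measures the gain over \eqref{eq:paulin}. The second removes a logarithm from an application in \cite{Pau}. The third shows that reversibility is needed.

\subsection{Random walk with a sticky endpoint}\label{sec:sticky}
Let $n$ be large, $\epsilon:=(\log n)/n$, and $\Omega:=\{0,\ldots,n\}$ with the usual distance. Set
\[P(x,x+1)=\tfrac16\ \ (x<n),\qquad P(x,x-1)=\tfrac13\ \ (0<x<n),\qquad P(n,n-1)=\epsilon,\]
with the remaining probability on the diagonal. This chain is reversible, and $\smax\le1$.

\begin{proposition}[Curvature of the sticky walk]
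There is an absolute constant $c>0$ such that, for all large $n$,
\[\tau\le32n,\qquad \ksum\ge\frac{cn^2}{\log n},\qquad \sum_jr_j^2\ge\frac{cn^3}{\log^2n}.\]
\end{proposition}
\begin{proof}
Let $T$ be the hitting time of $0$. The chain is monotone, and two ordered copies have met once the upper one reaches $0$. Hence $r_j\le n\,\PP_n(T>j)$.

Consider $\psi(x):=(1+6\epsilon)^{x-n}+2^{x-n}$, and assume $6\epsilon\le1/3$. For $0<x<n$, the operator $P$ preserves the second term and multiplies the first, which is the larger one, by at most $1-\epsilon/2$. Also $P\psi(n)\le\psi(n)-\epsilon/2$. Thus $P\psi\le(1-\epsilon/4)\psi$ away from $0$. Since $n^{-6}\le\psi\le2$, we get $\PP_n(T>j)\le2n^6e^{-\epsilon j/4}$. So $r_{32n}\le2/n\le1/3$, and \eqref{eq:tauup} gives $\tau\le32n$.

Now let $f(x)=x$ and $v_j:=W_1(P^j_{n-1},P^j_n)\le r_j$. The stationary weights are proportional to $2^{-x}$ for $x<n$ and to $2^{-n}/(3\epsilon)$ for $x=n$, so $\pi(f)\le2$ for large $n$. Therefore
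\[\epsilon\sum_jv_j\ge\epsilon\sum_j\big(P^jf(n)-P^jf(n-1)\big)=\sum_j\big(P^jf(n)-P^{j+1}f(n)\big)\ge n-2.\]
This bounds $\ksum$. Finally $v$ is $r$-admissible, so $\sum_jr_j^2\ge\sum_jv_j^2\ge(\sum_jv_j)^2/(2\tau)$.
\end{proof}

The exponent in \eqref{eq:paulin} is thus $O(\log n)$ over the whole range $t\le n$. The exponent in \eqref{eq:intro} is at least $t^2/(33n)$. This Gaussian constant has the correct order, because $\pi(\{n\})\ge2^{-n}$.

\subsection{Curie--Weiss model}
Let $\tmix$ be the first time $j$ at which every $P^j_x$ is within total variation distance $1/4$ of $\pi$. Converting a bound on $\tmix$ into a curvature bound loses the logarithm of the diameter. Our proof allows this conversion to be skipped.

\begin{proposition}[Concentration from the mixing time]\label{prop:mix}
If $\tmix<\infty$, then Theorem \ref{thm:main} remains true with $3\tmix$ in place of $\tau$.
\end{proposition}

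The proof is in Section \ref{sec:upper}. The critical Curie--Weiss measure on $\{-1,1\}^N$ is proportional to $\exp(N^{-1}\sum_{i<j}\omega_i\omega_j)$. Its Glauber dynamics has $\tmix=O(N^{3/2})$ by Theorem 2 of \cite{LLP}, and $\smax\le1$ for the Hamming distance. So there is an absolute constant $C$ such that every $1$-Lipschitz $f$ satisfies
\[\pi\big(|f-\pi(f)|\ge t\big)\le2\sqrt e\,\exp\left(-\frac{t^2}{CN^{3/2}}\right).\]
Proposition 4.11 of \cite{Pau} has $N^{3/2}\log N$ here, and the remark after it predicts that the logarithm can be dropped. For chains with bounded jumps, such as this one, a bound of the same order can also be extracted from the Carne--Varopoulos estimate \cite{Car}.

\subsection{A non-reversible shift register}\label{sec:nonrev}
Let $k$ be a multiple of $4$ and $\Omega:=\{0,1\}^k$. From $x$, the chain moves to $(\xi,x_1,\ldots,x_{k-1})$, where $\xi$ is an independent Bernoulli$(1/k)$ variable. Let $d$ be the distance in the undirected graph of possible moves. Then $\smax\le1$, and $P_x^k$ is the product measure $\pi$ for every $x$. So $\kappa_k=1$ and $\tau\le k/2$.

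The function $f(x):=\max_ix_i\min(i,k+1-i)$ changes by at most $1$ in one move, so it is $1$-Lipschitz. Each of the events $\{f=0\}$ and $\{f\ge k/4\}$ has probability at least $1/4$. Hence $\Var_\pi(f)\ge k^2/256$, whereas \eqref{eq:intro} would give $\Var_\pi(f)=O(k)$.

\section{Proofs of concentration results}\label{sec:proofs}
We first bound the speed of a distribution by its entropy loss. We then deduce the upper bounds, and finally construct the extremal chains.

\subsection{Speed and entropy dissipation}
Fix a bounded measurable function $h$ on $\Omega$, and put
\[h_j:=P^jh,\qquad v_j:=\sup\big\{\pi\big(g\,(h_j-h_{j+2})\big):\|g\|_{\Lip}\le1\big\}.\]
These numbers are finite, since $\pi(h_j-h_{j+2})=0$ and $\pi$ has a finite first moment.

\begin{lemma}[Admissibility of the speeds]\label{lem:speed}
The sequence $(v_j)$ is $r$-admissible. If $f$ is $1$-Lipschitz and $\pi(f)=0$, then for every $i\ge0$,
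\begin{equation}\label{eq:tele}
\pi(fh_i)\le\sum_{m\ge0}v_{i+2m},\qquad \pi(fh_i)\le\frac12\pi\big((f-Pf)h_i\big)+\frac12\sum_{j\ge0}v_j.
\end{equation}
\end{lemma}
\begin{proof}
For $1$-Lipschitz $g$, reversibility gives
\[\pi\big(g(h_{i+j}-h_{i+j+2})\big)=\pi\big((P^jg)(h_i-h_{i+2})\big)\le r_jv_i,\]
which is admissibility. Since $P^nf$ has mean zero and is $r_n$-Lipschitz,
\[|\pi(fh_n)|=|\pi(hP^nf)|\le r_n\|h\|_\infty\iint d(x,y)\,\pi(\dd x)\pi(\dd y)\to0.\]
The first inequality in \eqref{eq:tele} follows by telescoping. For the second, apply the first at $i$ and $i+1$ in the identity $2\pi(fh_i)=\pi((f-Pf)h_i)+\pi(fh_i)+\pi(fh_{i+1})$.
\end{proof}

Let $(X,Y)$ have the symmetric law $\pi(\dd x)P_x(\dd y)$. For a given $j$, put
\[\xi:=h_j(X),\qquad \xi':=h_{j+1}(Y).\]
Then $\E(\xi|Y)=\xi'$ and $\E(\xi'|X)=h_{j+2}(X)$. Consequently, for all $g,\varphi\in L^1(\pi)$,
\begin{equation}\label{eq:pair}
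\pi\big(g(h_j-h_{j+2})\big)=\E\big[(\xi-\xi')(g(X)-\varphi(Y))\big].
\end{equation}
The freedom to choose $\varphi$ is the reason for comparing times $j$ and $j+2$.

For $\Phi(z)=z\log z$, or $\Phi(z)=|z|^q$ with $1<q\le2$, Taylor's formula gives
\[B_\Phi(z,z'):=\Phi(z)-\Phi(z')-\Phi'(z')(z-z')=(z-z')^2\int_0^1(1-u)\,\Phi''(uz+(1-u)z')\,\dd u.\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:breg}
(z-z')^2\le2B_\Phi(z,z')\int_0^1\frac{2(1-u)}{\Phi''(uz+(1-u)z')}\,\dd u.
\end{equation}
For $\Phi(z)=z\log z$, the last integral is $(z+2z')/3$, and \eqref{eq:breg} is the classical pointwise inequality behind Pinsker's inequality. Part (a) below is a weighted Pinsker inequality, in the spirit of \cite{BV}.

When $h$ is a probability density, we write
\[\mu_j:=h_j\pi,\qquad \Delta_j:=H(\mu_j|\pi)-H(\mu_{j+1}|\pi).\]

\begin{lemma}[Speed and entropy loss]\label{lem:entropy}
Let $h$ be a bounded probability density. Then $\Delta_j\ge0$, $\sum_j\Delta_j\le H(\mu_0|\pi)$, and the following hold.
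\begin{enumerate}
\item[(a)] If $\mu_j(\hat\sigma^2)$ and $\mu_{j+1}(\hat\sigma^2)$ are at most $\bar V<\infty$, then $v_j^2\le2\bar V\Delta_j$.
\item[(b)] If $\mu_j(s^2)$ and $\mu_{j+1}(s^2)$ are at most $\bar S<\infty$, and $\min(J_{\max},\sigma_\infty)\le b<\infty$, then
\[\lambda v_j\le\Delta_j+\lambda^2e^{2\lambda b}\bar S\quad\text{for all }\lambda\ge0.\]
\item[(c)] Under the hypothesis of Theorem \ref{thm:subg}, $v_j^2\le C\Delta_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\xi=0$ almost surely on $\{\xi'=0\}$, so this event can be ignored. Since $\E(\xi|Y)=\xi'$,
\[\Delta_j=\E[\xi\log(\xi/\xi')]=\E B_\Phi(\xi,\xi')\ge0,\qquad\Phi(z)=z\log z.\]
The bound on $\sum_j\Delta_j$ follows by telescoping. Let $g$ be $1$-Lipschitz.

(a) Take $\varphi=g$ in \eqref{eq:pair}. By \eqref{eq:breg} and Cauchy--Schwarz,
\[v_j^2\le2\Delta_j\,\E\Big[\frac{\xi+2\xi'}{3}\,d(X,Y)^2\Big]=2\Delta_j\,\frac{\mu_j(\hat\sigma^2)+2\mu_{j+1}(\hat\sigma^2)}{3}.\]

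(b) Put $Z:=g(X)-Pg(Y)$ and $Z':=g(Y)-Pg(X)$. Conditioning on $Y$ and on $X$ respectively,
\[\E[\xi'Z]=0,\qquad\E[\xi'Z^2]\le\bar S,\qquad\E[\xi Z'^2]\le\bar S.\]
By \eqref{eq:pair} with $\varphi=Pg$, the quantity to be bounded is $\lambda\E[\xi Z]$. Now
\[Z+Z'=(g-Pg)(X)+(g-Pg)(Y)\le2J_{\max}.\]
Also $Z\le2\sigma_\infty$ almost surely, because $X\in\mathrm{supp}\,P_Y$. In either case $Z\le2b+|Z'|$.

Let $\lambda>0$ and $G:=\min(\lambda Z,1+2\lambda b)$. The part removed by this truncation satisfies
\[\lambda Z-G\le(\lambda|Z'|-1)_+\le\lambda^2Z'^2/4,\]
so $\E[\xi(\lambda Z-G)]\le\lambda^2\bar S/4$. For the remaining part, note that $\Delta_j$ is the relative entropy of the law with density $\xi$ with respect to the law with density $\xi'$. The variational formula for entropy gives
\begin{equation}\label{eq:DV}
\E[\xi G]\le\Delta_j+\log\E[\xi'e^G].
\end{equation}
For $z\le1+2\lambda b$ we have
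\[e^z=1+z+z^2\int_0^1(1-u)e^{uz}\,\dd u\le1+z+(e-2)e^{2\lambda b}z^2.\]
Since $G\le\lambda Z$ and $G^2\le\lambda^2Z^2$, the logarithm in \eqref{eq:DV} is at most $(e-2)e^{2\lambda b}\lambda^2\bar S$. The claim follows because $e-2+\frac14<1$.

(c) By the theorem of Bobkov and G\"otze \cite{BG}, the hypothesis is equivalent to
\[P_x\big(e^{\lambda(g-Pg(x))}\big)\le e^{C\lambda^2/4}\]
for all $x$, all real $\lambda$ and all $1$-Lipschitz $g$. Using \eqref{eq:DV} with $G=\lambda Z$, we get $\lambda v_j\le\Delta_j+C\lambda^2/4$. Now optimise over $\lambda$.
\end{proof}

\subsection{Concentration under the stationary distribution}\label{sec:upper}
For a bounded probability density $h$, put
\[H:=H(\mu_0|\pi),\qquad w:=\sup_{i\ge0}W_1(\mu_i,\pi).\]
By Lemma \ref{lem:speed}, $w\le\sum_jv_j<\infty$. To prove a tail bound, we may assume that $E:=\{f-\pi(f)\ge t\}$ has positive measure, and we take $h:=\mathbf 1_E/\pi(E)$. Then
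\begin{equation}\label{eq:cond}
\pi(E)=e^{-H}\qquad\text{and}\qquad w\ge t.
\end{equation}
To prove a transport inequality, it suffices to consider bounded densities. Indeed, if a density $h$ has finite entropy, then its normalised truncations $(h\wedge n)/\pi(h\wedge n)$ converge to it in $L^1(\pi)$, their entropies converge, and $W_1(\cdot,\pi)$ is lower semicontinuous.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For every $j$, we have $\mu_j(\hat\sigma^2)\le\bar V:=\pi(V)+\|V\|_{\Lip}w$. Admissibility, the definition of $\tau$ and Lemma \ref{lem:entropy}(a) give
\begin{equation}\label{eq:key}
\frac12\sum_jv_j\le\frac12\Big(2\tau\sum_jv_j^2\Big)^{1/2}\le\sqrt{\tau\bar VH}.
\end{equation}
For $1$-Lipschitz $g$, we have $\mu_i(g-Pg)\le\mu_i(\hat\sigma)\le\sqrt{\bar V}$. So the second inequality in \eqref{eq:tele} yields
\[\frac{w^2}{\pi(V)+\|V\|_{\Lip}w}\le\Big(\sqrt{\tau H}+\frac12\Big)^2\le\Big(\tau+\frac12\Big)\Big(H+\frac12\Big).\]
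The left side is increasing in $w$, so \eqref{eq:main} follows from \eqref{eq:cond}.

For \eqref{eq:T1}, take $\bar V=\smax^2$. The function $g-Pg$ has mean zero under $\pi$ and is bounded in absolute value by $\smax$. Pinsker's inequality thus gives $\mu_0(g-Pg)\le\smax\sqrt{2H}$. Insert this and \eqref{eq:key} into \eqref{eq:tele}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
For every $j$, we have $\mu_j(s^2)\le\bar S:=\pi(S)+\|S\|_{\Lip}w$. Fix $i$, and put $z_m:=v_{i+2m}$ and $\theta:=r_k^2<1$. Then $z_{m+k}\le\theta z_m$, so the tail sums $T_n:=\sum_{m\ge kn}z_m$ satisfy $T_n\le\theta^nT_0$. Summation by parts gives
\[\sum_m\theta^{\lfloor m/k\rfloor}z_m=T_0-(1-\theta)\sum_{n\ge1}\theta^{n-1}T_n\ge\frac{T_0}{1+\theta}.\]
By \eqref{eq:tele}, $T_0\ge W_1(\mu_i,\pi)$.

Given $\lambda>0$, apply Lemma \ref{lem:entropy}(b) to $z_m$ with parameter $\lambda_m:=\lambda(1+\theta)\theta^{\lfloor m/k\rfloor}\le2\lambda$, and sum over $m$. Since
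\[\sum_m\lambda_m^2=\lambda^2k\,\frac{1+r_k^2}{1-r_k^2}\le\frac{\lambda^2k}{\kappa_k},\]
we obtain, after taking the supremum over $i$,
\begin{equation}\label{eq:lamw}
\lambda w\le H+\lambda^2e^{4\lambda b}D(w).
\end{equation}
Now take $h$ as in \eqref{eq:cond} and $\lambda:=\frac1{8b}\log(1+4bt/D(t))$. The inequality $ye^y\le(e^{2y}-1)/2$ at $y=4\lambda b$ gives
\[\lambda e^{4\lambda b}\le\frac{t}{2D(t)}\le\frac{w}{2D(w)}.\]
So \eqref{eq:lamw} implies $H\ge\lambda w/2\ge\lambda t/2$, which is the first inequality in \eqref{eq:dim}. The second follows from $\log(1+x)\ge2x/(2+x)$ for $x\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mom}]
Assume that $\|\hat\sigma\|_p<\infty$ and $\pi(f)=0$, and let $q:=p/(p-1)$. By duality, it suffices to bound $\pi(fh)$ for bounded $h$ with $\|h\|_q\le1$. Take $\Phi(z)=|z|^q$. The numbers
\[\Delta_j':=\E B_\Phi(\xi,\xi')=\|h_j\|_q^q-\|h_{j+1}\|_q^q\]
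are non-negative and sum to at most $1$. Since $z\mapsto z^{2-q}$ is concave and subadditive on $[0,\infty)$, \eqref{eq:breg} gives
\[(\xi-\xi')^2\le\frac{2B_\Phi(\xi,\xi')}{q(q-1)}\Big[\Big(\frac{|\xi|}{3}\Big)^{2-q}+\Big(\frac{2|\xi'|}{3}\Big)^{2-q}\Big].\]
H\"older's inequality shows that $\pi(|h_j|^{2-q}\hat\sigma^2)\le\|\hat\sigma\|_p^2$ for all $j$. Also $(1/3)^{2-q}+(2/3)^{2-q}\le2^{q-1}\le q$. So \eqref{eq:pair} with $\varphi=g$ and Cauchy--Schwarz yield
\[v_j^2\le2(p-1)\|\hat\sigma\|_p^2\,\Delta_j'.\]
As in \eqref{eq:key}, it follows that $\frac12\sum_jv_j\le\sqrt{(p-1)\tau}\,\|\hat\sigma\|_p$. Finally $\pi((f-Pf)h)\le\|\hat\sigma\|_p$, and \eqref{eq:tele} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subg}]
By Lemmas \ref{lem:speed} and \ref{lem:entropy}(c), $W_1(\mu_0,\pi)^2\le(\sum_jv_j)^2\le2\tau\sum_jv_j^2\le2C\tau H$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
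Let $k:=\tmix$. A Markov kernel whose rows are pairwise within total variation distance $\alpha$ multiplies relative entropy by at most $\alpha$ \cite{DLM}. For $P^k$ we can take $\alpha=1/2$. So $G_m:=H(\mu_{km}|\pi)$ satisfies $G_{m+1}\le G_m/2$, and hence
\[\sqrt{G_m-G_{m+1}}\le(1+\sqrt2)\big(\sqrt{G_m}-\sqrt{G_{m+1}}\big).\]
Lemma \ref{lem:entropy}(a) and Cauchy--Schwarz on blocks of length $k$ give
\[\frac12\sum_jv_j\le\frac12\sum_m\sqrt{2k\bar V(G_m-G_{m+1})}\le\frac{1+\sqrt2}{\sqrt2}\sqrt{k\bar VH}\le\sqrt{3k\bar VH}.\]
This replaces \eqref{eq:key} in the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{Construction of extremal chains}
We build a chain that drifts from its top state to its bottom state, with a speed that follows a nearly extremal admissible sequence. The metric is then chosen so that the curvature bounds hold exactly.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
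In this proof $\tau$ stands for $\tau(\rho)$. The sequence $e^{-\delta i}$ is admissible, so $\tau\ge\frac12\coth(\delta/2)\ge1/\delta$. Fix $\eta\in(0,1/10)$ so small that
\begin{equation}\label{eq:eta}
\frac{(1-4\eta)^2}{(1+2\eta)\big(1+\eta\sqrt{2\log(e/\eta)}\big)^2}>1-\frac\epsilon2.
\end{equation}
The letters $c,C$ denote positive constants that depend only on $\eta$ and may change from line to line. The notation $o(\cdot)$ refers to $\delta\to0$, and is uniform in $\rho$ and in the state of the chain. We take $\delta$ as small as needed.

\medskip\noindent\emph{Step 1: a regular admissible sequence.}
Choose an admissible sequence $(w_i)$ with $\sum_iw_i^2=2\tau$ and $2(1-\eta)\tau\le\sum_iw_i\le2\tau$. By \eqref{eq:taulow}, there is $k\le4\tau$ with $\rho_k\le e^{-k/(4\tau)}$. For $N:=\lceil4\tau\log(e/\eta)\rceil$, it follows that
\[\sum_{i\ge N}w_i\le2\tau\rho_k^{\lfloor N/k\rfloor}\le2\tau e^{1-N/(4\tau)}\le2\eta\tau.\]
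Replace $w_i$ by $0$ for $i\ge N$, which preserves admissibility. With $m:=\lceil\eta^2\tau\rceil\le2\eta^2\tau$, set
\[v_i:=\frac1m(w_i+\dots+w_{i+m-1}).\]
This sequence is admissible and vanishes for $i\ge N$. Any $l$ terms of $(w_i)$ sum to at most $\sqrt{2\tau l}$. Therefore, with $U:=2/\eta$,
\begin{equation}\label{eq:v}
\sum_iv_i\ge2(1-3\eta)\tau,\qquad\sum_iv_i^2\le2\tau,\qquad v_i\le U,\qquad|v_{i+l}-v_i|\le C\sqrt{l/\tau}.
\end{equation}
Reverse time and extend the sequence by setting
\[u(z):=v_{N-\lfloor z\rfloor}\quad(0\le z<N+1),\qquad u(z):=Ue^{\delta z}\quad(z\ge N+1).\]
For integers $1\le j\le n$ with $\rho_j<\infty$, we then have
\begin{equation}\label{eq:u}
u(n-j)\le\rho_j\,u(n).
\end{equation}
For $n\le N$ this is admissibility. For $n>N$ it holds because $\rho_ju(n)\ge Ue^{\delta(n-j)}\ge u(n-j)$. By \eqref{eq:v}, we also have
\begin{equation}\label{eq:holder}
|u(z)-u(z')|\le C\sqrt{(|z-z'|+1)/\tau}\qquad\text{for }z,z'\in[0,N].
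\end{equation}

\medskip\noindent\emph{Step 2: the chain and its dual.}
Let $A:=(U+\eta)/\eta$ and $t_0:=0$. Define recursively
\[a_x:=\frac{A}{u(t_{x-1})+\eta},\qquad t_x:=t_{x-1}+a_x\qquad(x=1,\ldots,L),\]
where $L$ is the first index with $t_L\ge N-\eta^2\tau$. Then
\[\frac1\eta\le a_x\le\frac A\eta,\qquad c\tau\le L\le C\tau,\qquad t_L\le(1-c)N,\qquad a_{x+1}-a_x=o(1),\]
the last by \eqref{eq:holder}. Consider the birth and death chain on $\{0,\ldots,L\}$ with upward probabilities $p_x$ and downward probabilities $q_x$ given by
\[p_x:=\tfrac14\ \ (x<L),\qquad p_L:=0,\qquad q_0:=0,\qquad q_x:=\frac{1+p_xa_{x+1}}{a_x}\ \ (x\ge1).\]
Terms containing the factor $p_L$ are read as $0$. We have $q_x\le\frac14+\eta+o(1)\le\frac12$, so the chain is well defined. Put
\[\Pi_x:=\prod_{y=1}^x\frac{a_y}{4+a_y},\qquad\pi(x):=\frac{\Pi_x}{1+p_xa_{x+1}}.\]
Then $\pi(x)=\Pi_x-\Pi_{x+1}$ for $x<L$ and $\pi(L)=\Pi_L$, so $\pi$ is a probability measure with $\pi([x,L])=\Pi_x$. It is reversible, because $\pi(x)q_x=\Pi_x/a_x=\pi(x-1)p_{x-1}$.

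We use the standard intertwining of a monotone birth and death chain with its gradient (see \cite{DF,CJ}). With $\nabla g(x):=g(x)-g(x-1)$, direct computation gives
\[\nabla Pg(x)=\big(\tfrac34-q_x\big)\nabla g(x)+p_x\nabla g(x+1)+q_{x-1}\nabla g(x-1)\qquad(1\le x\le L),\]
where the last term is absent for $x=1$. Let $(Y_n)$ be the chain on $\{0,\ldots,L\}$, absorbed at $0$, which from $x\ge1$ stays put, moves up and moves down with respective probabilities
\[\frac34-q_x,\qquad\frac{p_xa_{x+1}}{a_x},\qquad\frac14+\frac1{a_x}.\]
These sum to one, and the last equals $q_{x-1}a_{x-1}/a_x$ for $x\ge2$. Let $\zeta$ be the absorption time. By induction on $j$,
\begin{equation}\label{eq:dual}
\nabla P^jg(x)=a_x\,\E_x\big[\nabla g(Y_j)/a_{Y_j};\ \zeta>j\big].
\end{equation}

\medskip\noindent\emph{Step 3: the absorption time.}
We claim that, uniformly in $1\le x\le L$,
\begin{equation}\label{eq:Eu}
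\E_xu(\zeta)=u(t_{x-1})+o(1).
\end{equation}
The drift of $t_{Y_n}$ at a state $y\ge1$ is
\[\chi(y):=\E_yt_{Y_1}-t_y=\frac{p_ya_{y+1}^2}{a_y}-\frac{a_y}4-1.\]
So there is $\beta=o(1)$ with $|\chi(y)+1|\le\beta$ for $1\le y<L$, while $-C\le\chi(L)\le-1$. The martingale
\[R_n:=t_{Y_n}-t_x-\sum_{i<n\wedge\zeta}\chi(Y_i)\]
has increments bounded by $C$. On $\{\zeta>n\}$ it is at least $t_{Y_n}-t_x+(1-\beta)n$. For $n\ge1$, the Azuma--Hoeffding inequality therefore gives
\begin{equation}\label{eq:azuma}
\PP_x(\zeta>n)\le\exp\Big(-\frac cn\big((1-\beta)n-t_x\big)_+^2\Big),\qquad\PP_x(Y_n=L)\le e^{-cn}.
\end{equation}
Summing the first bound over $n$ and using $t_x\le C\tau$, we get
\[\E_x(\zeta-t_x)_+\le C(\beta\tau+\sqrt\tau)=o(\tau).\]
By the second bound, the expected number of visits to $L$ is at most $C$. Optional stopping then gives $t_x\le(1+\beta)\E_x\zeta+C$. Together, these show that $\E_x|\zeta-t_x|=o(\tau)$. By \eqref{eq:holder} and Jensen's inequality,
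\[\E_x\big[|u(\zeta)-u(t_{x-1})|;\ \zeta\le N\big]=o(1).\]
For $n\ge N$ we have $t_x\le(1-c)n$, so \eqref{eq:azuma} gives $\PP_x(\zeta>n)\le e^{-cn}$. Hence $\PP_x(\zeta>N)=o(1)$, and
\[\E_x[u(\zeta);\ \zeta>N]\le\sum_{n\ge N}Ue^{\delta(n+1)-cn}=o(1).\]
This proves \eqref{eq:Eu}.

\medskip\noindent\emph{Step 4: the metric.}
Put
\[\ell_x:=a_x\E_xu(\zeta),\qquad f(x):=\ell_1+\dots+\ell_x,\qquad d(x,y):=|f(x)-f(y)|.\]
Each $\ell_x$ is finite by \eqref{eq:Eu}. It is positive because $Y$ has positive holding probabilities, so that $\PP_x(\zeta>N)>0$. Thus $f$ identifies the state space with a finite subset of $\R$.

A function $g$ is $1$-Lipschitz exactly when $|\nabla g(x)|\le\ell_x$ for all $x$. For such $g$, and for $\rho_j<\infty$, the identity \eqref{eq:dual}, the Markov property and \eqref{eq:u} give
\[|\nabla P^jg(x)|\le a_x\E_x[u(\zeta-j);\ \zeta>j]\le\rho_j\ell_x.\]
Hence $1-\kappa_j\le\rho_j$ for every $j\ge1$.

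\medskip\noindent\emph{Step 5: the tail.}
By \eqref{eq:Eu}, $\ell_x=a_xu(t_{x-1})+o(1)\le A+o(1)$. It follows that
\[\smax^2\le\Big(\frac12+\eta+o(1)\Big)A^2.\]
Since $\Pi_x\le(1-c)^x$, we also have $\pi(f)=\sum_x\ell_x\Pi_x\le C$. By \eqref{eq:holder}, Riemann sums of $u$ and of $(u+\eta)^2$ over the partition $(t_x)$ differ from the integrals by $o(\tau)$. So $t:=f(L)-\pi(f)$ satisfies
\[t=\int_0^{t_L}u(z)\,\dd z+o(\tau)\ge\sum_iv_i-U(\eta^2\tau+1)-o(\tau)\ge\big(2(1-4\eta)-o(1)\big)\tau.\]
Similarly, $I:=\log(1/\pi(L))=\sum_x\log(1+4/a_x)$ satisfies
\begin{align*}
I\le\frac4{A^2}\sum_xa_x\big(u(t_{x-1})+\eta\big)^2
&\le\frac4{A^2}\big(\sqrt{2\tau}+\eta\sqrt N\big)^2+o(\tau)\\
&=\frac{8\tau}{A^2}\Big(\big(1+\eta\sqrt{2\log(e/\eta)}\big)^2+o(1)\Big).
\end{align*}
The bounds on $\smax$, $t$ and $I$, together with \eqref{eq:eta}, give $t^2\ge(1-\epsilon/2)\,\tau\smax^2I$ for small $\delta$. Moreover $I\ge cL\ge c/\delta$. So for $\delta$ small enough in terms of $\epsilon$ and $K$,
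\[\frac{t^2}{(1-\epsilon)\tau\smax^2}\ge\Big(1+\frac\epsilon2\Big)I>I+\log K.\]
Since $\pi(f-\pi(f)\ge t)=e^{-I}$, the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BG} S. G. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163 (1999), 1--28.
\bibitem{BGG} F. Bolley, I. Gentil and A. Guillin. Dimensional contraction via Markov transportation distance. arXiv:1304.1929.
\bibitem{BV} F. Bolley and C. Villani. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Ann. Fac. Sci. Toulouse Math.} 14 (2005), 331--352.
\bibitem{Car} T. K. Carne. A transmutation formula for Markov chains. \emph{Bull. Sci. Math.} 109 (1985), 399--405.
\bibitem{CJ} D. Chafa\"i and A. Joulin. Intertwining and commutation relations for birth--death processes. \emph{Bernoulli} 19 (2013), 1855--1879.
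\bibitem{Cha} S. Chatterjee. \emph{Concentration inequalities with exchangeable pairs}. Ph.D. thesis, Stanford University, 2005.
\bibitem{DLM} P. Del Moral, M. Ledoux and L. Miclo. On contraction properties of Markov kernels. \emph{Probab. Theory Related Fields} 126 (2003), 395--420.
\bibitem{DF} P. Diaconis and J. A. Fill. Strong stationary times via a new form of duality. \emph{Ann. Probab.} 18 (1990), 1483--1522.
\bibitem{DGW} H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.} 32 (2004), 2702--2732.
\bibitem{ELL} R. Eldan, J. R. Lee and J. Lehec. Transport-entropy inequalities and curvature in discrete-space Markov chains. arXiv:1604.06859.
\bibitem{EM} M. Erbar and J. Maas. Ricci curvature of finite Markov chains via convexity of the entropy. \emph{Arch. Ration. Mech. Anal.} 206 (2012), 997--1038.
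\bibitem{FS} M. Fathi and Y. Shu. Curvature and transport inequalities for Markov chains in discrete spaces. \emph{Bernoulli} 24 (2018), 672--698.
\bibitem{GLWY} A. Guillin, C. L\'eonard, L. Wu and N. Yao. Transportation-information inequalities for Markov processes. \emph{Probab. Theory Related Fields} 144 (2009), 669--695.
\bibitem{JMR} J. Jost, F. M\"unch and C. Rose. Liouville property and non-negative Ollivier curvature on graphs. arXiv:1903.10796.
\bibitem{LLP} D. A. Levin, M. J. Luczak and Y. Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. \emph{Probab. Theory Related Fields} 146 (2010), 223--265.
\bibitem{Luc} M. J. Luczak. Concentration of measure and mixing for Markov chains. \emph{Discrete Math. Theor. Comput. Sci. Proc.} AI (2008), 95--120.
\bibitem{Mar} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24 (1996), 857--866.
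\bibitem{Oll09} Y. Ollivier. Ricci curvature of Markov chains on metric spaces. \emph{J. Funct. Anal.} 256 (2009), 810--864.
\bibitem{Oll10} Y. Ollivier. A survey of Ricci curvature for metric spaces and Markov chains. \emph{Adv. Stud. Pure Math.} 57 (2010), 343--381.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173 (2000), 361--400.
\bibitem{Pau} D. Paulin. Mixing and concentration by Ricci curvature. arXiv:1404.2802.
\bibitem{Ped} F. Pedrotti. Entropy-Wasserstein regularization, defective local concentration and a cutoff criterion beyond non-negative curvature. arXiv:2601.13259.
\end{thebibliography}

\end{document}
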